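# Sampling noise makes second-neighbor network reconstruction subquadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy coordinate descent with a stochastic second-neighbor search was proposed by Peixoto as a way to reconstruct a network of $N$ nodes without inspecting all pairs. When correlations are short ranged, however, almost every inspected pair is practically independent, and it is unclear what could lead the search to the true edges. Here we show that it is led by the sampling noise, and we determine what this guidance is worth for weakly coupled Ising and Gaussian networks. If the $L_1$ penalty hides the noise, the algorithm needs time $\Omega(N^2\log N)$, however its other parameters are chosen. If the noise is visible, there are $M\gg\log^3N$ samples, and the search keeps $k=N^\gamma$ candidates per node, then it stops after a bounded number of sweeps. It finds a node's most correlated partner, a neighbor of correlation $\rho$, with probability $N^{o(1)}\min\{1,k^{2+2\rho/(1+\rho)}/N\}$. At the best $\gamma$, locating such edges takes $N^{2-\rho/(1+2\rho)+o(1)}$ inspections, which is subquadratic but never below $N^{5/3}$. None of these results relies on a conjecture about the search.

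## I. Introduction

The couplings of a sparse graphical model can be inferred from few samples, but the usual algorithms examine every one of the $\binom N2$ pairs. Peixoto [1] proposed to avoid this with a greedy coordinate descent (GCD), which updates only the most promising pairs and locates them with the NNDescent search of Dong et al. [2]. The subquadratic bounds in Ref. [1] rest on two assumptions: that NNDescent stops quickly, and that GCD needs a bounded number of iterations. The second requires the search to find a sizeable fraction of the edges each time it is called.

It is not obvious why it should. NNDescent starts from a random graph and tries the neighbors of good neighbors. If correlations decay exponentially along the network, almost all the pairs it meets are far apart, and their scores are statistical fluctuations. What leads the search to the true edges, and how long does it take?

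The existing theory does not say. Baron and Darling [3,4] conjectured a logarithmic number of sweeps in the cases where NNDescent works. They proved such a bound for a modified algorithm on a Poisson process, and showed that the search needs quadratic time when the distances are ordered at random. Laarhoven [5] and Lu [6] analyzed greedy walks on nearest-neighbor graphs of independent random points, but there the graph is already built.

In this work we show that the fluctuations themselves guide the search. If $i$ and $j$ are correlated, an unrelated node that resembles $i$ by accident has an increased chance of resembling $j$ too, and it then introduces them to each other. This has two consequences. First, a penalty that flattens the fluctuations makes the entire GCD algorithm quadratic (Theorem 2). Second, when the fluctuations are visible, a search from the empty network with polynomial list size $k$ costs $\Theta(k^2N)$ inspections (Theorem 8). It finds an edge whose correlation $\rho$ is the largest at one of its endpoints with probability

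$$
N^{o(1)}\min\left\{1,\frac{k^{2+\beta(\rho)}}{N}\right\},\qquad \beta(\rho)=\frac{2\rho}{1+\rho}\tag{1}
$$

(Theorem 9). Blind guessing at the same cost gives $k^2/N$, so the noise is worth a factor $k^{\beta(\rho)}$. To our knowledge, this is the first unconditional analysis of this search on data from a graphical model.

The exponent $\beta$ is familiar from locality-sensitive filtering [7], and Laarhoven [5] observed that data points can serve as filters. The difficulty here is that the filters are selected adaptively from dependent data, and one must show that later sweeps do not compound the gain. We do this by counting triangulations, an idea related to work on triadic closure [8,9]. We do not claim a fastest way to find correlated pairs. For a planted pair among independent vectors, hashing gives the exponent $2/(1+\rho)$ [10] and matrix multiplication gives $1.582$ [11,12]. Our lower bound shows that second-neighbor search is polynomially slower than both.

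Section II fixes the models and the algorithm. Section III treats hidden noise, Sec. IV treats visible noise, and Sec. V discusses what remains open. The appendices contain the estimates on the data.

## II. Reconstruction scenario and the GCD algorithm

The data are $M$ independent samples from one of two models with a symmetric coupling matrix $J$:

- the Ising model $P(\sigma)\propto\exp(\sum_{i<j}J_{ij}\sigma_i\sigma_j)$ on $\{-1,1\}^N$, for which we set $J_{ii}=1$;
- the centered Gaussian with precision matrix $J$, where $1\le J_{ii}\le M$.

Throughout we assume weak coupling: for a fixed $\alpha\in(0,1)$,

$$
\sum_{j\ne i}|J_{ij}|\le\alpha J_{ii}\quad\text{for all }i.\tag{2}
$$

The synthetic benchmark of Ref. [1] is of this diagonally dominant type. The true network $\mathcal G$ consists of the pairs with $J_{ij}\neq0$, and $\operatorname{dist}$ is its graph distance.

Let $y_i\in\mathbb R^M$ list the observations of node $i$, divided by their population standard deviation. The algorithm receives the standardized rows $x_i=\sqrt M\,y_i/\|y_i\|$. We write $r_{ij}=\langle x_i,x_j\rangle/M$ for the sample correlations and $C_{ij}$ for the true ones.

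As in Ref. [1], the objective is the penalized pseudolikelihood

$$
\log\pi(W)=\sum_{i=1}^N\sum_{s=1}^M\log P(x_{is}\mid\mu_{is},\theta_i)-M\lambda\sum_{i<j}|W_{ij}|,
$$

where $\mu_i=\sum_{j\ne i}W_{ij}x_j$. For the Ising model, $P(x\mid\mu,\theta)=e^{x(\mu+\theta)}/[2\cosh(\mu+\theta)]$. For the Gaussian, it is the normal density with mean $-\theta^2\mu$ and variance $\theta^2$. We start from $W=0$, with $\theta_i=0$ and $\theta_i=1$ respectively, and refit $\theta_i$ whenever row $i$ of $W$ changes.

Each iteration of GCD calls a function FindBest to select $m=\kappa N$ pairs, and then optimizes their entries one at a time. Reference [1] offers two ways to rank the pairs. Its main algorithm uses the *gain*, the largest increase of $\log\pi$ obtainable by changing $W_{ij}$ alone. Its appendix suggests, as a constant-factor optimization, the absolute *gradient*, taken as a central difference so that the penalty does not contribute at $W_{ij}=0$.

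FindBest [1,13] sets $k=\lceil4m/N\rceil$ and runs NNDescent:

1. Give each node an independent, uniformly random list of $k$ other nodes. Let $U_0$ be the undirected graph of these lists.
2. In sweep $t=1,2,\dots$, inspect every path $u,w,v$ in $U_{t-1}$. If $v$ is not in the list of $u$ and ranks strictly above its worst entry, replace that entry by $v$. Let $U_t$ be the undirected graph of the resulting lists.
3. Stop after the first sweep with fewer than $\varepsilon kN$ replacements, where $\varepsilon\in(0,1)$ is fixed.

FindBest then forms the set $\mathcal D^+$ of the best $2m$ list entries. It recurses on the nodes whose $k$ entries all belong to $\mathcal D^+$ when directions are ignored, and returns the best $m$ pairs found.

## III. Quadratic complexity when the noise is hidden

A zero entry has no gain unless its gradient exceeds the penalty, a fact that also underlies screening rules for the graphical lasso [14]. We first show that few pairs can pass this test, whatever the state of the algorithm. Put $\chi=(1+\alpha)/(1-\alpha)$, and assume in this section that

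$$
30\sqrt{\frac{\chi\log N}{M}}\le\lambda\le2 .\tag{3}
$$

The lower limit has the order of the largest accidental correlation.

**Lemma 1.** *Let $L=\lceil288\chi/\lambda^2\rceil$. With probability $1-o(1)$, every vector $\zeta$ with $\|\zeta\|\le3\sqrt M$ satisfies $|\langle\zeta,x_v\rangle|>\lambda M$ for fewer than $L$ nodes $v$.*

*Proof.* Equation (3) gives $M\ge225\log N$, so with probability $1-o(1)$ all $\|y_v\|\ge\sqrt M/2$. If $L$ nodes pass the test for some $\zeta$, then a signed sum $S=\sum\pm y_v$ over them has $\langle\zeta,S\rangle>L\lambda M/2$. Hence $\|S\|^2/L>L\lambda^2M/36$.

For fixed nodes and signs, the entries $Z$ of $S/\sqrt L$ are independent and satisfy $\mathbb Ee^{tZ}\le e^{\chi t^2/2}$ (Appendix A). Therefore $\mathbb Ee^{Z^2/(4\chi)}\le\sqrt2$, and Markov's inequality bounds the probability by

$$
\exp\left(M-\frac{L\lambda^2M}{144\chi}\right)\le\exp\left(-\frac{L\lambda^2M}{288\chi}\right)\le N^{-3L}.
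$$

There are at most $(2N)^L$ choices of nodes and signs. ∎

A *probe* of a pair returns its gain and the optimal value of its entry, which may then be adopted. A *coordinate method* is any randomized procedure that starts from $W=0$, sees the data only through probes, and changes $W$ only in this way. GCD with the gain ranking is such a method for every $\kappa$, including all its iterations and recursive calls.

**Theorem 2.** *Assume Eqs. (2) and (3), and present the nodes in uniformly random order. The probability that a coordinate method gives nonzero couplings to $n$ nodes within $nN/(2e^4L)$ probes is at most $e^{-n/2}+o(1)$.*

*Proof.* Fix data satisfying Lemma 1, and fix the random bits of the method. Only the assignment of data rows to the positions $1,\dots,N$ remains random. Call a position *exposed* once it has taken part in a probe with positive gain. A *hit* is a probe that exposes a new position.

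The derivative of the log-pseudolikelihood in $W_{ij}$ is $\pm(\langle e_i,x_j\rangle+\langle e_j,x_i\rangle)$. Here $e_i=x_i-\tanh(\mu_i+\theta_i)$ for the Ising model, and $e_i=x_i+\theta_i^2\mu_i$ for the Gaussian. In both cases $\|e_i\|\le2\sqrt M$, since the fitted Gaussian parameter obeys $\theta_i^4\|\mu_i\|^2=M(1-\theta_i^2)$. If $j$ is unexposed, then $W_{ij}=0$ and $e_j=x_j$. By concavity, a hit therefore requires

$$
|\langle e_i+x_i,x_j\rangle|>\lambda M .
$$

The run up to the $s$-th hit is determined by the times of the hits and the rows placed at the newly exposed positions. Indeed, any other probe either involves only exposed rows or returns zero. By Lemma 1, a hit that exposes one position admits at most $L$ choices of row, and a hit that exposes two admits at most $NL$.

A given placement of $b$ rows has probability $(N-b)!/N!\le(e/N)^b$. Thus $s$ hits occur within $Q$ probes with probability at most

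$$
\binom Qs\left(\frac{e^2L}{N}\right)^s\le\left(\frac{e^3QL}{sN}\right)^s .
$$

Exposing $n$ positions takes at least $s=\lceil n/2\rceil$ hits, and the claim follows. ∎

To reach a constant fraction of the nodes, GCD with the gain ranking thus needs $\Omega(\lambda^2N^2)$ probes, not counting repetitions of cached ones. At time $\Theta(M)$ per probe, this is $\Omega(N^2\log N)$. The bound holds for every weakly coupled network, and no better search routine based on gains can avoid it.

## IV. Subquadratic search guided by noise

We now study the call of FindBest at $W=0$ when the noise is visible. In addition to Eq. (2), we assume throughout this section:

- **(A1)** $k=N^{\gamma+o(1)}$ for a fixed $\gamma\in(0,1/2)$.
- **(A2)** $M/\log^3N\to\infty$, and for every fixed $b$ the balls of radius $b\log M$ in $\mathcal G$ have $N^{o(1)}$ nodes.
- **(A3)** Pairs are ranked by the gradient, with any $\lambda$, or by the gain, with $\lambda\le2\sqrt{\gamma\log N/M}$.

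The condition on balls holds for every network of bounded degree if $M=N^{o(1)}$, and for every $M$ if the components have $N^{o(1)}$ nodes. We write "w.o.p." (with overwhelming probability) for probability $1-N^{-\omega(1)}$. Such events can be intersected over polynomially many cases.

The intuition behind Eq. (1) is as follows. In the first sweep a node sees about $k^2$ candidates and keeps a fraction of about $1/k$. It sees both $i$ and $j$ with probability about $(k^2/N)^2$. Its two scores have correlation $\rho$, so it keeps both with probability about $k^{-2/(1+\rho)}$. Summing over the $N$ nodes gives Eq. (1). The rest of this section makes this rigorous and controls the later sweeps.

### A. The first sweep

Put $R=\lceil1/\varepsilon\rceil+1$, and define

$$
\omega_0=0,\qquad\omega_{t+1}=(1+\delta)(1+\omega_t^2/4).\tag{4}
$$

For $\delta=0$ every $\omega_t$ is below $2$. We can therefore fix $\delta\in(0,1)$ with $\omega_R<2$.

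Let $p=(1+\delta)/(4k)$. Define $a$ and $a'$ by $P(|g|>a)=p$ and $P(|g|>a')=p/2$, where $g$ is standard normal. A pair $uv$ is *open* if $\sqrt M|r_{uv}|>a$, and *strong* if $\sqrt M|r_{uv}|>a'$. We then also call $v$ an open or strong partner of $u$.

At $W=0$ the gradient is $2M|r_{uv}|$. The gain is a function of $|r_{uv}|$ that vanishes up to $\lambda/2$ and increases strictly afterwards. Since $a\sim\sqrt{2\gamma\log N}$, assumption (A3) ensures that open pairs rank above all others, in the order of $|r_{uv}|$.

Put $\ell=\lceil20\log M/\log(1/\alpha)\rceil$ and $\ell^*=4^R\ell$. Two nodes are *far* if their distance in $\mathcal G$ exceeds $\ell$, and *remote* if it exceeds $\ell^*$. A pair is *shadowed* if replacing one endpoint by a different node, within distance $\ell^*$ of that endpoint, can give an open pair. The following lemma, proved in Appendix B, contains everything we need about the data.

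**Lemma 3.** *There is a constant $c>0$ such that w.o.p. the following hold.*

*(a) Every node has $(1+o(1))Np$ open partners and $(1+o(1))Np/2$ strong partners.*

*(b) Any two nodes $u,v$ have $N^{1+o(1)}p^{2-\beta(|C_{uv}|)}$ common open partners, and the same estimate holds for common strong partners. Two far nodes have at most $(1+o(1))Np^2$ common open partners.*

*(c) Let $A$ be a set of $j\le2$ nodes and $z$ a node, with the distinct members of $A\cup\{z\}$ pairwise remote. At most $N^{1-c}p^j$ nodes $w$ are open partners of all of $A$ and have $wz$ shadowed. If $z\notin A$, the same holds with "open" in place of "shadowed".*

*(d) Uniformly over pairs, $r_{uv}=C_{uv}+o(1/\log N)$. Also $C_{uv}=o(1/\log N)$ when $\operatorname{dist}(u,v)>\ell/2$.*

From now on we fix such data, so that only the initial lists are random. W.o.p. we have $U^-\subseteq U_0\subseteq U^+$, where $U^\pm$ are Erdős–Rényi graphs with edge probability $(2+o(1))k/N$. To see this, give the ordered pairs independent uniform labels, let each list consist of the $k$ smallest labels at its node, and threshold the labels at $(1\pm1/\log N)k/N$. Let $q$ be the edge probability of $U^+$. Then

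$$
Npq=\Theta(1),\qquad q/p=\Theta(k^2/N)=N^{-\Omega(1)}.\tag{5}
$$

**Lemma 4.** *W.o.p., after the first sweep every list consists of open partners. The list of $u$ contains all strong partners within two steps of $u$ in $U_0$, and there are more than $k/2$ of them. A second sweep takes place.*

*Proof.* In either graph $U^\pm$, reveal the $(2+o(1))k$ neighbors of $u$. The expected number of open partners among them is $O(1)$, so w.o.p. it is $o(k)$. Every other node is adjacent to one of these neighbors independently, with probability $(4+o(1))k^2/N$.

By Lemma 3(a) and the Chernoff bound, $u$ has $(1+\delta+o(1))k$ open partners within two steps, of which a fraction $1/2+o(1)$ are strong. The first number exceeds $k$, and the second lies strictly between $k/2$ and $k$. This gives the claims about the lists. The sweep makes at least $(1-o(1))kN>\varepsilon kN$ replacements. ∎

### B. Algorithmic complexity

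Let the search run for $R$ sweeps, ignoring its stopping rule. Let $H$ be the set of unordered pairs that appear in a list at any moment from the end of the first sweep onwards. By Lemma 4 they are all open. Set $t(uv)=1$ for $uv\in U_1$. For the other pairs of $H$, let $t(uv)$ be the first later sweep that inserts them. Call $uv\in H$ *near* if $\operatorname{dist}(u,v)\le2^{t(uv)}\ell$.

A pair $uv\in H\setminus U_0$ was inserted in sweep $t(uv)$ through a common neighbor $w$. We fix one such $w$, call it the *apex*, and call $uw$ and $wv$ the *children*. If $t(uv)=1$, the children lie in $U_0$. Otherwise they lie in $H$ and have smaller $t$, and if both are near then so is $uv$.

Starting from a pair of $H$ that is not near, we split pairs into their children recursively. The children of a pair with $t=1$ become *initial* leaves. Any other pair becomes a *near* leaf if it is near, an initial leaf if it is not near but lies in $U_0$, and is split otherwise. The outcome is an object of the following kind.

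A *derivation from $u$* is a binary tree of height at most $R$, labeled by ordered pairs of distinct nodes, with a root of the form $(u,v)$. Each internal pair $(z,z')$ has children $(z,w)$ and $(w,z')$, and each leaf is marked initial or near. We require:

- **(D1)** Internal pairs are open and far, and within the tree the apex depends only on the unordered pair.
- **(D2)** The endpoints of a near leaf are within distance $2^R\ell$. It is not the root, and its sibling is not a near leaf.
- **(D3)** An initial leaf is open and far, unless it has a sibling that is also an initial leaf.

The set of derivations depends only on the data. A derivation is *present* if its initial leaves are edges of $U^+$. Let $Y_u$ count the present derivations from $u$, and let $Y_u'$ count those with a strong root. Then $u$ has at most $Y_u+N^{o(1)}$ partners in $H$, of which at most $Y'_u+N^{o(1)}$ are strong.

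A tuple of derivations from $u$ is *linked* if it can be ordered so that each one after the first shares an initial leaf, as an unordered pair, with an earlier one.

**Lemma 5.** *For fixed $s$, the expected number of linked $s$-tuples of present derivations from $u$ is at most $kN^{o(1)}$.*

*Proof.* Fix the shapes, the marks, and which occurrences of nodes coincide. There are $O(1)$ such patterns. Suppose the pattern has $n$ distinct nodes and $h$ distinct initial leaves.

Each internal pair forms a triangle with its children. Visit the triangles of the first derivation from the root downwards. In each subsequent derivation, start from the shared initial leaf and move between triangles across internal pairs. Every triangle is thus entered through a side, its *base*, that is not a near leaf and whose endpoints have already been met.

Order the nodes by first appearance, beginning with the root $(u,v)$. When a node first appears in a triangle, call the two sides containing it its *anchors*. The root pair is the only anchor of $v$. The $2n-3$ anchors are distinct pairs. Each is internal, initial or near, according to its role where it became an anchor. Let $h_0\le h$ be the number of initial anchors.

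A node is a *follower* if a path of near leaves joins it to an earlier node. If there are $f$ followers, the near leaves form a graph with $n-f$ components. All the leaves together form a connected graph, since those of each derivation trace a walk from $u$ through all its nodes. Hence

$$
h+f\ge n-1.\tag{6}
$$

Now choose the nodes in order. A follower has $N^{o(1)}$ choices, by (A2). Any other node has no near anchor, and if it has $j$ internal anchors it has at most $(1+o(1))Np^j$ choices. This follows from Lemma 3(a,b), because for $j=2$ the base is far by (D1) or (D3).

By Eq. (5), a node with $d$ anchors that are not initial therefore has at most

$$
N^{1+o(1)}p^{d}(q/p)^{\phi}\tag{7}
$$

choices, where $\phi=1$ for followers and $\phi=0$ otherwise. Multiplying over the nodes and by the probability $q^h$ of presence gives

$$
N^{n-1+o(1)}p^{2n-3-h_0}(q/p)^fq^h
=N^{o(1)}\,\frac{(Npq)^{n-1}}{p}\;p^{h-h_0}\,(q/p)^{h+f-n+1}.\tag{8}
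$$

By Eqs. (5) and (6), this is at most $kN^{o(1)}$. ∎

For a single derivation we also need the leading constant.

**Lemma 6.** *$\mathbb EY_u\le(\omega_R+o(1))k$ and $\mathbb EY'_u\le(\omega_R/2+o(1))k$.*

*Proof.* We refine the preceding count for $s=1$. Any class of derivations for which we save a power of $N$ contributes $o(k)$.

Suppose first that the nodes are not pairwise remote. Let $w$ be the first node within distance $\ell^*$ of an earlier one. There are at most $2^R$ leaves, so every follower is within $\ell^*$ of an earlier node. Hence no node before $w$ is a follower.

The node $w$ has $N^{o(1)}$ choices. This saves a power of $N$ on Eq. (7), unless $w$ is a follower with $d=2$. In that case $w$ has an internal anchor $wz$ and lies within $\ell^*$ of an earlier node $z'\neq z$. Indeed, if one anchor is near we take $z'$ to be its other end, and if both are internal, one of them avoids any given $z'$. The pair $zz'$ is then shadowed. Applying Lemma 3(c) to the later of $z$ and $z'$, with $A$ the other ends of its internal anchors, saves a factor $N^{-c}$.

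Suppose next that the nodes are pairwise remote, so that there are no near leaves and $f=0$. Equation (8) saves a power of $N$ unless $h=h_0=n-1$. Moreover, if a pair that (D1) or (D3) requires to be open is not an internal anchor, Lemma 3(c) saves $N^{-c}$ at its later endpoint.

In the remaining case, the initial leaves are exactly the $n-1$ initial anchors, and the pairs required to be open are exactly the $n-2$ internal anchors. By (D3), the leaves then come in sibling pairs. By (D1), there are only $n-2$ distinct splittings of a pair into children, and they must introduce $n-2$ nodes. Each splitting therefore introduces a node, and has that node's anchors as its children. Since the anchors are distinct, no pair occurs twice in the tree, and every apex is new.

A tree of this kind with $b$ internal pairs contributes at most

$$
(1+o(1))N^{b+1}p^bq^{b+1}=(1+o(1))(2k)^{b+1}p^b .
$$

Such a tree is either a root with two leaves, or a root with two smaller trees of the same kind. The total weight $S_t$ of those of height at most $t$ thus satisfies $S_0=0$ and $S_{t+1}=4k^2p+pS_t^2$. By Eq. (4), $S_t=k\omega_t$. Requiring a strong root halves the number of choices for $v$. ∎

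**Lemma 7.** *W.o.p. every node has fewer than $2k$ partners in $H$, and fewer than $k$ of them are strong.*

*Proof.* We group the terms of a central moment as in the study of subgraph counts [15]. Expand $\mathbb E(Y_u-\mathbb EY_u)^{2s}$ over $2s$-tuples of derivations, and divide each tuple into maximal linked groups. Different groups involve disjoint edges of $U^+$, so they are independent.

A group of size one makes the term vanish, which leaves at most $s$ groups. A group of size $b$ contributes at most $2^b$ times the probability that all its members are present. Lemma 5 therefore bounds the moment by $(kN^{o(1)})^s$.

For any fixed $\eta>0$ it follows that $P(Y_u-\mathbb EY_u>\eta k)\le(N^{o(1)}/k)^s$. The same argument applies to $Y'_u$. Since $s$ is arbitrary and $\omega_R<2$, Lemma 6 gives the claim. ∎

**Theorem 8 (Running time).** *Under Eq. (2) and (A1)–(A3), w.o.p. NNDescent stops after at most $\lceil1/\varepsilon\rceil+1$ sweeps, and the recursive call of FindBest receives no nodes. FindBest performs $\Theta(k^2N)$ inspections and takes time $O(k^2NM)$.*

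*Proof.* An entry evicted from a list never returns to it. By Lemma 7, each node therefore makes fewer than $k$ replacements in sweeps $2,\dots,R$ together. One of these sweeps must make fewer than $kN/(R-1)\le\varepsilon kN$ replacements, so the search stops by sweep $R$.

All degrees in $U_0,\dots,U_R$ lie between $k$ and $(2+o(1))k$. Each sweep thus makes $\Theta(k^2N)$ inspections, of cost $O(M)$ each.

The number of strong entries in a list never decreases. By Lemma 4 there are more than $kN/2\ge2m$ of them in total, so $\mathcal D^+$ contains only strong pairs. By Lemma 7 no list consists entirely of strong partners, and hence no node enters the recursion. ∎

In particular, the truncation of large neighborhoods described in Ref. [1] is never needed.

### C. Recall

Let $\rho_i=\max_{v\ne i}|C_{iv}|$.

**Theorem 9 (Recall).** *Assume Eq. (2) and (A1)–(A3).*

*(i) If $|C_{ij}|\ge\rho$ for a fixed $\rho>0$, FindBest returns the pair $ij$ with probability at least*

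$$
1-\exp\left(-N^{-o(1)}k^{2+\beta(\rho)}/N\right)-N^{-\omega(1)}.
$$

*(ii) The probability that FindBest returns any edge of $\mathcal G$ incident on $i$ is at most $N^{o(1)}k^{2+\beta(\rho_i)}/N$.*

*Proof.* (i) Let $B$ be the set of common strong partners of $i$ and $j$. By Lemma 3(b), $|B|\ge N^{1-o(1)}k^{\beta(\rho)-2}$, which is a positive power of $N$. Reveal the edges of $U^-$ at $i$ and $j$. W.o.p. we can choose disjoint sets $A_i$ and $A_j$ of $\lceil k/2\rceil$ neighbors of $i$ and of $j$, which avoid $i$ and $j$ and cover at most half of $B$.

Each remaining $v\in B$ is adjacent to both $A_i$ and $A_j$ with probability $\Omega(k^4/N^2)$, independently of the others. Some $v$ succeeds with the probability stated. By Lemma 4, this $v$ is in the lists of both $i$ and $j$ after the first sweep, and the second sweep inspects $ij$.

By Lemma 3(d), each node has only $N^{o(1)}$ partners that rank as high as this pair. Thus $j$ enters the list of $i$ and stays there. The pair is among the best $N^{1+o(1)}<m$ entries, so it is returned.

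(ii) By Theorem 8, w.o.p. the output is contained in $H$. Every edge of $\mathcal G$ in $H$ is near. Suppose that $H$ contains a near pair $iv$, and choose one with the smallest $t(iv)$. The probability that $U_0$ joins $i$ to any node within distance $2^R\ell$ is at most $N^{o(1)}q$, so we may assume $iv\notin U_0$.

Split $iv$ into its children and continue as before. By minimality, no near leaf contains $i$. In particular, the two children of the root are not both near leaves, and $v$ is not a follower. We obtain a present derivation from $i$, except that its root need not be far.

The count of Lemma 5 changes in two places. The node $v$ has $N^{o(1)}$ choices instead of $Np$. By Lemma 3(b), the bound (7) for the apex of the root grows by a factor of at most $p^{-\beta(\rho_i)}$. The expected number of these trees is therefore at most

$$
kN^{o(1)}\,\frac{p^{-\beta(\rho_i)}}{Np}=N^{o(1)}\,\frac{k^{2+\beta(\rho_i)}}{N}.
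$$

Markov's inequality completes the proof. ∎

For an edge with $|C_{ij}|=\rho_i=\rho$, the two parts give Eq. (1). The probability passes from $o(1)$ to $1-o(1)$ at

$$
\gamma^*(\rho)=\frac1{2+\beta(\rho)}=\frac{1+\rho}{2+4\rho}.
$$

One might hope to do better by repeating a cheaper search, but this is not possible.

**Corollary 10 (Optimal cost).** *Fix $\rho\in(0,1)$, and assume Eq. (2) and (A1)–(A3).*

*(i) If every edge of $\mathcal G$ has $|C_{ij}|\ge\rho$ and $\gamma>\gamma^*(\rho)$, then w.o.p. one call of FindBest returns a set containing all the edges. For any $\eta>0$, a suitable $\gamma$ achieves this with at most $N^{2-\rho/(1+2\rho)+\eta}$ inspections.*

*(ii) Suppose that all $\rho_i\le\rho$. For every $\gamma$ and every $\eta>0$, independent calls at $W=0$ with at most $N^{2-\rho/(1+2\rho)-\eta}$ inspections in total find true edges at only $o(N)$ nodes, with probability $1-o(1)$.*

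*Proof.* Part (i) follows from Theorems 8 and 9 and a union bound, since $1+2\gamma^*=2-\rho/(1+2\rho)$.

For (ii), a budget of $Q$ inspections allows $O(Q/(k^2N))$ calls, and for the stated budget it allows none unless $\gamma\le\gamma^*$. A given node therefore obtains a true edge with probability at most $N^{o(1)}Qk^{\beta(\rho)}/N^2$. This is at most $N^{-\eta+o(1)}$, because $\gamma^*\beta(\rho)=\rho/(1+2\rho)$. Markov's inequality gives the claim. ∎

For example, edges with $\rho=1/2$ call for lists of size about $N^{3/8}$ and cost about $N^{7/4}$ inspections. In case (i), if the maximizer of $\pi$ has no false edges, it is also the maximizer among matrices supported on the returned pairs, and no further search is needed.

The role of the noise can be seen by removing it. Suppose the components of $\mathcal G$ have $N^{o(1)}$ nodes, and give NNDescent the exact values $|C_{uv}|$ in place of $|r_{uv}|$. Pairs in different components then tie at zero. The first sweep makes at most $N^{1+o(1)}$ replacements and the search stops, having found each edge with probability $O(k^2/N)$. With any finite $M\gg\log^3N$, however large, Eq. (1) holds instead. The search thus performs polynomially better on estimated correlations than on exact ones.

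## V. Conclusion

In weakly coupled networks, second-neighbor search finds edges through accidental correlations with unrelated nodes. With the gain ranking, this mechanism works for penalties below a constant multiple of $\sqrt{\log N/M}$. Above a larger constant multiple, the whole algorithm is quadratic. The gradient ranking keeps the noise visible at every penalty, so the choice of ranking affects the exponent of the running time. Among polynomial list sizes, the best is always larger than $N^{1/3}$, and its cost always exceeds $N^{5/3}$.

The two halves of our analysis differ in scope. Theorem 2 covers every $\kappa$ and all iterations of GCD. The exact exponent concerns searches from the empty network with polynomial list sizes and $M\gg\log^3N$. For the gradient ranking we have not treated bounded $k$, later iterations, or $M=O(\log N)$. Our results are also asymptotic and exclude long-range correlations, which may guide the search on the empirical data of Ref. [1]. It would be interesting to know how slowly correlations must decay for the signal to become a better guide than the noise.

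## Appendix A: Generative models

We collect three standard consequences of Eq. (2).

- **(M1)** A standardized sample $Y\in\mathbb R^N$ satisfies $\mathbb Ee^{\langle b,Y\rangle}\le e^{\chi\|b\|^2/2}$ for every $b$.
- **(M2)** For $u\ne v$, we have $|C_{uv}|\le\alpha$ and $|C_{uv}|=O(M\alpha^{\operatorname{dist}(u,v)})$.
- **(M3)** Assume (A2). Let $B$ contain one or two nodes, and let $E$ be an event about their rows. Condition on all rows at distance greater than $\ell$ from $B$, and suppose their raw entries are at most $M$ in absolute value. Then $E$ has conditional probability $(1+o(1))P(E)\pm N^{-\omega(1)}$, uniformly.

W.o.p. all raw entries satisfy the bound required in (M3).

*Ising model.* Let $K$ have entries $|J_{uv}|$ off the diagonal and zero on it, and put $D=\sum_{n\ge0}K^n$. We use Dobrushin's comparison theorem [16] in the following form, valid in arbitrary external fields. Changing the conditioned spins on a set $A$ changes the law of the spins on a disjoint set $B$ by at most $\sum_{u\in B,v\in A}D_{uv}$ in total variation.

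In particular, covariances are bounded by $D_{uv}$ in every field. Since $D$ is symmetric with row sums at most $1/(1-\alpha)$, the Hessian of $\log\mathbb Ee^{\langle b,Y\rangle}$ has norm at most $\chi$. This gives (M1).

The entries $D_{uv}$ with $\operatorname{dist}(u,v)\ge d$ sum, over $v$, to at most $\alpha^d/(1-\alpha)$. The conditional mean of a spin given all the others is at most $\alpha$ in absolute value. These two facts give (M2). They also show that each configuration on $B$ has probability at least $(1-\alpha)/4$, which the conditioning changes by $O(M^{-20})$. Multiplying over the $M$ samples gives (M3).

*Gaussian model.* Let $\Delta$ be the diagonal part of $J$. The matrix $K=I-\Delta^{-1}J$ has absolute row sums at most $\alpha$. Hence $\Delta^{1/2}J^{-1}\Delta^{1/2}$ has its spectrum in $[1/(1+\alpha),1/(1-\alpha)]$. It follows that $\|C\|\le\chi$, which is (M1), and that the raw variances lie in $[1/M,1/(1-\alpha)]$.

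A $2\times2$ covariance matrix with eigenvalues $s_1,s_2$ has correlation at most $|s_1-s_2|/(s_1+s_2)$ in absolute value, so $|C_{uv}|\le\alpha$. The series $J^{-1}=\sum_nK^n\Delta^{-1}$ gives the rest of (M2).

The same series, restricted to the $\ell$-neighborhood of $B$, expresses each conditional mean on $B$ as a linear combination of the outside values, with total absolute weight $O(M^{-20})$. Conditioning therefore shifts the mean by $O(M^{-19})$ and the covariance by $O(M^{-40})$. Both covariance matrices have eigenvalues at least $1/\|J\|\ge1/(2M)$. The two densities of the $M$ samples thus have ratio $1+o(1)$ wherever all entries are at most $M$ in absolute value. The complement has probability $N^{-\omega(1)}$ under both laws, which gives (M3).

## Appendix B: Regularity of the data

Here we prove Lemma 3.

*Part (d).* Choose $\eta$ with $\sqrt{\log N/M}\ll\eta\ll1/\log N$. Bernstein's inequality gives, w.o.p., $|r_{uv}-C_{uv}|\le\eta$ and $\|y_u\|=(1+o(1))\sqrt M$ for all nodes. The remaining claim follows from (M2).

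*A counting principle.* Condition on the rows of a set $F$ of at most three nodes. Consider a family of single nodes, or of ordered pairs of nodes within distance $\ell^*$, all at distance greater than $\ell$ from $F$. To each member $B$ attach an event $E_B$ about its rows, which may depend on the rows of $F$. Let $\nu$ be the sum of the probabilities of these events when the rows of $B$ are drawn afresh, independently of $F$. We claim that w.o.p. the number of events that occur is

$$
(1+o(1))\nu\pm N^{o(1)}.\tag{B1}
$$

By (A2), a greedy coloring divides the family into $N^{o(1)}$ classes, within each of which the $\ell$-neighborhoods are disjoint and nonadjacent. For one class, condition on all rows outside these neighborhoods. By the Markov property its events become independent, and (M3) gives their probabilities. By the Chernoff bound, w.o.p. their count differs from its conditional mean $\nu'$ by at most $\sqrt{\nu'}\log N+\log^2N$. Summing over the classes proves Eq. (B1).

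In what follows we ignore the $N^{o(1)}$ nodes within distance $3\ell^*$ of the fixed ones. This is harmless because $Np^2$ is a positive power of $N$.

*Parts (a) and (b).* A fresh row $x$ is uniform on $\{-1,1\}^M$, or on the sphere of radius $\sqrt M$. Consider the scores $\xi_u=\langle x_u,x\rangle/\sqrt M$ and $\xi_v=\langle x_v,x\rangle/\sqrt M$. Choose $T$ with $\sqrt{\log N}\ll T\ll M^{1/6}$. Scores larger than $T$ in absolute value have probability $N^{-\omega(1)}$.

Below this cutoff, we compare the scores with standard normals $(g,g')$ of correlation $r_{uv}$.

- On the sphere, a two-dimensional projection $z$ has density proportional to $(1-\|z\|^2/M)^{(M-4)/2}$. This is the normal density up to a factor $1+o(1)$ when $\|z\|=O(T)$.
- On the cube, $\xi_u+\xi_v$ and $\xi_u-\xi_v$ are independent scaled sums of $(1\pm r_{uv})M/2=\Theta(M)$ random signs. By the de Moivre–Laplace theorem, their point probabilities equal the normal masses of the corresponding lattice cells up to a factor $1+o(1)$. Passing from points to cells moves a threshold by $O(M^{-1/2})$, which again changes the probabilities by a factor $1+o(1)$.

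The probabilities that one or both scores exceed $a$, or $a'$, in absolute value are therefore asymptotic to their normal counterparts. For a single score these are $p$ and $p/2$. For two scores, since $|r_{uv}|\le\alpha+o(1)$,

$$
P(|g|>a,\ |g'|>a)=\exp\left(-\frac{(1+o(1))a^2}{1+|r_{uv}|}\right)=N^{o(1)}p^{2-\beta(|C_{uv}|)},
$$

and likewise for $a'$. For far nodes, part (d) lets us choose $T$ so that also $|r_{uv}|T^2\to0$. The joint density then factorizes up to $1+o(1)$ below the cutoff, and the probability is $(1+o(1))p^2$. Equation (B1) now gives (a) and (b).

*Part (c).* Besides the $j$ open pairs joining $w$ to $A$, there is one further open pair, of one of two forms:

- $wz'$, where $z'\notin A$ is within distance $\ell^*$ of $z$, possibly $z'=z$. For each of the $N^{o(1)}$ choices of $z'$, take $F=A\cup\{z'\}$ and $B=w$.
- $w'z$, where $w'\neq w$ is within distance $\ell^*$ of $w$. Take $F=A\cup\{z\}$ and $B=(w,w')$.

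For a fresh copy of the rows of $B$, consider the $j+1$ corresponding scores $\langle x_f,y_b\rangle/\sqrt M$, with $f\in F$ and $b\in B$. Apart from an event of probability $N^{-\omega(1)}$, each must exceed $(1-o(1))a$ in absolute value. They have unit variance, and the covariance of two of them is $r_{ff'}C_{bb'}$. By remoteness, (d) and (M2), all these covariances are $o(1)$ except possibly one, which is at most $\alpha+o(1)$ in absolute value.

Give weight $1/(1+\alpha)$ to the two scores involved in this exception, if there is one, and weight $1$ to the others. The total weight $\sigma$ satisfies

$$
\sigma\ge j+\frac{1-\alpha}{1+\alpha}.
$$

For some choice of signs, the weighted sum of the scores exceeds $(\sigma-o(1))a$. For every choice of signs its variance is at most $\sigma+o(1)$. The sum is either normal, or a sum of $M$ independent centered terms of size $O(M^{-1/2})$. The normal tail bound or Bernstein's inequality therefore bounds the probability by $e^{-(\sigma-o(1))a^2/2}=p^{\sigma-o(1)}$.

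By Eq. (B1), the number of nodes $w$ is w.o.p. at most $N^{1+o(1)}p^\sigma+N^{o(1)}$. This is at most $N^{1-c}p^j$ for a sufficiently small $c>0$. ∎
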